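# A short proof of the asymptotic normality of intermediate sample expectiles under heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daouia, Girard and Stupfler (2018) proved that the sample expectile at an intermediate level is asymptotically normal for independent, identically distributed data whose right tail is of Pareto type with index $0<\gamma<1/2$ and whose left tail has a moment of order larger than 2. We give a short proof. Subtracting the population expectile equation from its sample version expresses the estimation error exactly as a ratio. The numerator is a centred sum of independent variables, and the denominator is at least 1 and tends to $1/\gamma$. The proof needs only a second moment of the left tail, and this moment is necessary if the conclusion is to hold along every intermediate sequence. Under the usual second-order and bias conditions, the same subtraction also recovers the limit theorems for the quantile-based and extrapolated estimators.

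**Keywords:** Asymmetric least squares; Asymptotic normality; Expectiles; Extrapolation; Heavy tails.

## 1 Introduction

Expectiles extend the mean by weighting positive and negative squared deviations differently. Following Newey and Powell (1987), the expectile of order $\tau\in(0,1)$ of an integrable random variable $Y$ is

$$
\xi_\tau=\operatorname*{arg\,min}_{\theta\in\mathbb R}\ \mathbb E\{\eta_\tau(Y-\theta)-\eta_\tau(Y)\},\qquad \eta_\tau(y)=|\tau-\mathbf 1\{y\le0\}|\,y^2. \tag{1}
$$

For $\tau\ge1/2$ it is a coherent and elicitable risk measure (Bellini et al., 2014; Ziegel, 2016), which explains the interest in estimating it when $\tau$ is close to 1. Its empirical version is called the least asymmetrically weighted squares (LAWS) estimator.

The extreme value theory of this estimator starts with Daouia, Girard and Stupfler (2018), hereafter DGS. Their Theorem 2, on which all their direct estimators of tail risk rest, gives its asymptotic normality for heavy-tailed data at *intermediate* levels, meaning $\tau_n\to1$ and $n(1-\tau_n)\to\infty$. That theorem is the subject of this paper.

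Three routes to results of this kind have been used. DGS find the limit of the localized least squares criterion and apply a theorem on minimizers of convex random functions (Knight, 1999). Daouia et al. (2020) approximate the whole tail expectile process by a Gaussian process, under a second-order condition. The simplest route we know of uses the observation of Jones (1994) that $\xi_\tau$ is a quantile of the distribution with survival function $\overline E(x)=\mathbb E(Y-x)_+/\mathbb E|Y-x|$. One proves a limit theorem for the empirical version of this ratio at thresholds near $\xi_{\tau_n}$, and then inverts it. Girard et al. (2022) proceed in this way for heavy-tailed conditional distributions. Daouia et al. (2024) do so for short tails, where they present the method as a substantial simplification of the convexity argument.

Our main contribution is a proof with neither a limiting criterion nor an inversion. It rests on the exact identity (6) below, and its probabilistic tools are Lyapunov's central limit theorem, Chebyshev's inequality and Slutsky's lemma. It covers all the cases of DGS, Theorem 2, namely independent and identically distributed data with tail index $0<\gamma<1/2$, and lowers the left-tail moment from order $2+\delta$ to order 2. The identity has two further uses. It shows that order 2 cannot be lowered if all intermediate sequences are allowed. Its population version gives, under a second-order condition, the bias expansion behind Theorems 1 and 3 of DGS. We do not treat their results on the marginal expected shortfall or on the choice of the extreme level.

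Several ingredients are borrowed. Dividing a score by an intermediate slope is the classical approach to Z-estimators (van der Vaart, 1998, Section 5.3). The integrated form of the expectile equation is used by Holzmann and Klar (2016) at fixed levels and by Daouia et al. (2020) in the tail. For independent short-tailed data, Daouia et al. (2024, Theorem 1(ii)) already require only a second moment. What makes the present argument short is that, for heavy tails, the trivial lower bound on the slope has the same order as the slope itself. One identity therefore gives consistency, the rate and the limit distribution.

Section 2 records the expectile equation and the one tail calculation we need. Section 3 derives the identity and states the results. The proofs are completed in the Appendix.

## 2 Basic properties

Throughout, $\mathbb E|Y|<\infty$. We write $\mu=\mathbb E(Y)$, $\overline F(y)=\mathbb P(Y>y)$, $y_+=\max(y,0)$ and $Y_-=\min(Y,0)$.

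The criterion in (1) is convex and differentiable, with first-order condition $\tau\,\mathbb E(Y-\theta)_+=(1-\tau)\,\mathbb E(\theta-Y)_+$. Since $(\theta-y)_+=(y-\theta)_++\theta-y$, for $\tau>1/2$ this reads

$$
\xi_\tau-\mu=\frac1{a_\tau}\int_{\xi_\tau}^\infty\overline F(y)\,dy,\qquad\text{where } a_\tau=\frac{1-\tau}{2\tau-1}. \tag{2}
$$

Equation (2) holds for every integrable distribution, including an empirical one. Note that $a_\tau\sim1-\tau$ as $\tau\uparrow1$.

We work with Pareto-type tails of index $\gamma>0$: the function $\overline F$ is positive and

$$
\lim_{t\to\infty}\frac{\overline F(ut)}{\overline F(t)}=u^{-1/\gamma}\quad\text{for all }u>0. \tag{3}
$$

Neither continuity nor strict monotonicity of $\overline F$ is assumed. The following lemma describes the tail on the scale of $\xi_\tau$. Its content is known, the case $u=1$ of the first limit being due to Bellini et al. (2014), but we include the proof.

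**Lemma 1.** *Suppose that (3) holds with $0<\gamma<1$. As $\tau\uparrow1$, we have $\xi_\tau\to\infty$ and, for all $u>0$ and $1\le p<1/\gamma$,*

$$
g_\tau(u):=\frac{\overline F(u\xi_\tau)}{a_\tau}\longrightarrow g(u):=(\gamma^{-1}-1)\,u^{-1/\gamma},
$$

$$
\frac1{a_\tau}\,\mathbb E\Big(\frac Y{\xi_\tau}-1\Big)_+^p\longrightarrow I_p:=\int_1^\infty p(u-1)^{p-1}g(u)\,du<\infty .
$$

When $\gamma<1/2$, direct integration gives $I_2=2\gamma/(1-2\gamma)$.

## 3 Estimation of tail expectiles

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with sample mean $\overline Y_n$. The LAWS estimator $\widetilde\xi_\tau$ minimizes $\sum_{i=1}^n\eta_\tau(Y_i-\theta)$, so it is the expectile of the empirical distribution.

### 3.1 Direct estimation at intermediate levels

Let $(\tau_n)$ be intermediate, and take $n$ so large that $\tau_n>1/2$ and $\xi_{\tau_n}>0$. Put

$$
k=na_{\tau_n},\qquad R_n=\frac{\widetilde\xi_{\tau_n}}{\xi_{\tau_n}},\qquad G_n(u)=\frac1k\sum_{i=1}^n\mathbf 1\{Y_i>u\,\xi_{\tau_n}\}\quad(u\in\mathbb R).
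$$

Then $k\sim n(1-\tau_n)$ and $\mathbb E\,G_n(u)=g_{\tau_n}(u)$. After division by $\xi_{\tau_n}$, the sample and population versions of (2) are

$$
R_n-\frac{\overline Y_n}{\xi_{\tau_n}}=\int_{R_n}^\infty G_n(u)\,du,\qquad 1-\frac{\mu}{\xi_{\tau_n}}=\int_1^\infty g_{\tau_n}(u)\,du. \tag{4}
$$

Subtracting the second equation from the first gives

$$
\int_1^{R_n}\{1+G_n(u)\}\,du=\underbrace{\int_1^\infty\{G_n(u)-g_{\tau_n}(u)\}\,du}_{S_n}+\underbrace{\frac{\overline Y_n-\mu}{\xi_{\tau_n}}}_{M_n}. \tag{5}
$$

Let $D_n$ be the average of $1+G_n$ over the interval with endpoints $1$ and $R_n$, with $D_n=1+G_n(1)$ if $R_n=1$. Then

$$
\boxed{\,R_n-1=\frac{S_n+M_n}{D_n},\qquad D_n\ge1.\,} \tag{6}
$$

The numerator does not involve the estimator. Indeed,

$$
S_n=\frac1k\sum_{i=1}^n(X_{n,i}-\mathbb EX_{n,i}),\qquad\text{where } X_{n,i}=\Big(\frac{Y_i}{\xi_{\tau_n}}-1\Big)_+ .
$$

Because $D_n\ge1$, a small numerator forces $R_n$ to be close to 1. This in turn forces $D_n$ to be close to $1+g(1)=1/\gamma$, and leads to the main result.

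**Theorem 1.** *Suppose that (3) holds with $0<\gamma<1/2$ and that $\mathbb E|Y_-|^2<\infty$. If $\tau_n\to1$ and $n(1-\tau_n)\to\infty$, then*

$$
\sqrt{n(1-\tau_n)}\left(\frac{\widetilde\xi_{\tau_n}}{\xi_{\tau_n}}-1\right)=\frac{\gamma}{\sqrt{n(1-\tau_n)}}\sum_{i=1}^n(X_{n,i}-\mathbb EX_{n,i})+o_{\mathbb P}(1)\ \xrightarrow{d}\ \mathcal N\Big(0,\frac{2\gamma^3}{1-2\gamma}\Big).
$$

Theorem 2 of DGS is this convergence under the stronger assumption that $\mathbb E|Y_-|^{2+\delta}<\infty$ for some $\delta>0$.

The comparison with the inversion method is as follows. That method introduces $\overline E$ and linearizes its empirical version, which is a ratio of random sums. It applies a central limit theorem at each of the moving thresholds $\xi_{\tau_n}(1+z/\sqrt k)$, $z\in\mathbb R$, expands $\overline E$ at those thresholds to relative precision $o(k^{-1/2})$, and inverts. With (6), the central limit theorem is applied at the single threshold $\xi_{\tau_n}$. The other steps are replaced by the weak law of large numbers for a binomial count, for which no rate is needed. The identity also yields the linear representation in Theorem 1 at no extra cost. On the other hand, Daouia et al. (2024) use inversion to handle short tails and dependent data, which we do not consider.

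In the numerator of (6), the left tail enters only through the sample mean. This identifies the exact moment condition.

**Proposition 1.** *Suppose that (3) holds with $0<\gamma<1/2$, that $\mathbb E|Y|<\infty$ and that $\mathbb E|Y_-|^2=\infty$. Then there is a nondecreasing intermediate sequence $(\tau_n)$ for which $\sqrt{n(1-\tau_n)}\,(\widetilde\xi_{\tau_n}/\xi_{\tau_n}-1)$ is not tight.*

### 3.2 Quantile-based estimation at intermediate levels

The remaining results play no part in the proof of Theorem 1. They show that the other two theorems in Section 3 of DGS follow from the same subtraction.

Let $q_\tau=\inf\{y:\overline F(y)\le1-\tau\}$ and $U(t)=q_{1-1/t}$ for $t>1$. We use the standard second-order condition, which implies (3).

$\mathcal C_2(\gamma,\rho,A)$: There are $\gamma>0$, $\rho\le0$ and a function $A$ of constant sign, tending to 0 at infinity, such that

$$
\lim_{t\to\infty}\frac1{A(t)}\left\{\frac{U(tv)}{U(t)}-v^\gamma\right\}=v^\gamma\,\frac{v^\rho-1}\rho\quad\text{for all }v>0 .
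$$

Expressions of the form $(v^\rho-1)/\rho$ stand for $\log v$ when $\rho=0$. Set

$$
\kappa=\gamma^{-1}-1,\qquad b_1=\gamma\kappa^\gamma\mu,\qquad b_2=\frac{\kappa^{-\rho}}{1-\gamma-\rho}+\frac{\kappa^{-\rho}-1}{\rho}.
$$

**Proposition 2.** *Suppose that $\mathcal C_2(\gamma,\rho,A)$ holds with $0<\gamma<1$. Then $\xi_\tau=\kappa^{-\gamma}q_\tau\{1+r(\tau)\}$, where*

$$
r(\tau)=\frac{b_1+o(1)}{q_\tau}+\{b_2+o(1)\}\,A\big((1-\tau)^{-1}\big)\quad\text{as }\tau\uparrow1 .
$$

This is Corollary 1 of DGS without their assumption of a strictly increasing distribution function. That assumption is already known to be unnecessary (Daouia et al., 2020; Padoan and Stupfler, 2022).

Given estimators $\widehat\gamma$ of $\gamma$ and $\widehat q_{\tau_n}$ of $q_{\tau_n}$, define $\widehat\xi_{\tau_n}=(\widehat\gamma^{-1}-1)^{-\widehat\gamma}\,\widehat q_{\tau_n}$. Its bias is controlled by the conditions

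$$
\frac{\sqrt{n(1-\tau_n)}}{q_{\tau_n}}\to\lambda_1\in\mathbb R,\qquad\sqrt{n(1-\tau_n)}\,A\big((1-\tau_n)^{-1}\big)\to\lambda_2\in\mathbb R. \tag{7}
$$

**Corollary 1** (DGS, Theorem 1). *Suppose that $\mathcal C_2(\gamma,\rho,A)$ holds with $0<\gamma<1$, that $(\tau_n)$ is intermediate and satisfies (7), and that $\sqrt{n(1-\tau_n)}\,(\widehat\gamma-\gamma,\ \widehat q_{\tau_n}/q_{\tau_n}-1)\xrightarrow{d}(\Gamma,\Theta)$. Then*

$$
\sqrt{n(1-\tau_n)}\left(\frac{\widehat\xi_{\tau_n}}{\xi_{\tau_n}}-1\right)\xrightarrow{d}\Big(\frac1{1-\gamma}-\log\kappa\Big)\Gamma+\Theta-b_1\lambda_1-b_2\lambda_2 .
$$

### 3.3 Estimation at extreme levels

Now let $n(1-\tau_n')\to c<\infty$. Following Weissman (1978), DGS extrapolate an estimator $\overline\xi_{\tau_n}$ of $\xi_{\tau_n}$ to the level $\tau_n'$ by setting

$$
\overline\xi^{\,\star}_{\tau_n'}=d_n^{\,\widehat\gamma}\ \overline\xi_{\tau_n},\qquad\text{where } d_n=\frac{1-\tau_n}{1-\tau_n'}.
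$$

**Corollary 2** (DGS, Theorem 3). *Suppose that $\mathcal C_2(\gamma,\rho,A)$ holds with $0<\gamma<1$ and $\rho<0$, that $(\tau_n)$ is intermediate and satisfies (7), that $n(1-\tau_n')\to c<\infty$, and that $\sqrt{n(1-\tau_n)}/\log d_n\to\infty$. If*

$$
\sqrt{n(1-\tau_n)}\left(\frac{\overline\xi_{\tau_n}}{\xi_{\tau_n}}-1\right)=O_{\mathbb P}(1)\quad\text{and}\quad\sqrt{n(1-\tau_n)}\,(\widehat\gamma-\gamma)\xrightarrow{d}\Gamma,
$$

*then*

$$
\frac{\sqrt{n(1-\tau_n)}}{\log d_n}\left(\frac{\overline\xi^{\,\star}_{\tau_n'}}{\xi_{\tau_n'}}-1\right)\xrightarrow{d}\Gamma .
$$

One may take $\overline\xi_{\tau_n}=\widehat\xi_{\tau_n}$ under the conditions of Corollary 1, or $\overline\xi_{\tau_n}=\widetilde\xi_{\tau_n}$ under those of Theorem 1. This gives Corollaries 3 and 4 of DGS, the latter with a left-tail moment of order 2 only.

## Appendix: Proofs

### A.1 The main result

**Proof of Lemma 1.** If $\xi_\tau\le K$, then (2) gives $a_\tau(K-\mu)\ge\int_K^\infty\overline F(y)\,dy>0$. For fixed $K$ this fails when $\tau$ is close to 1, so $\xi_\tau\to\infty$.

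Fix $\beta\in(p,1/\gamma)$. By (3), $\overline F(2t)\le2^{-\beta}\overline F(t)$ for all large $t$. Iterating this inequality and using monotonicity, we obtain the Potter-type bound

$$
\overline F(ut)/\overline F(t)\le(2/u)^\beta\quad\text{for all }u\ge1\text{ and all large }t. \tag{8}
$$

By (2),

$$
1-\frac\mu{\xi_\tau}=g_\tau(1)\int_1^\infty\frac{\overline F(u\xi_\tau)}{\overline F(\xi_\tau)}\,du .
$$

The left-hand side tends to 1. By (3), (8) and dominated convergence, the integral tends to $\gamma/(1-\gamma)$. Hence $g_\tau(1)\to\gamma^{-1}-1$, and (3) gives $g_\tau(u)\to g(u)$ for all $u>0$. Finally,

$$
\frac1{a_\tau}\mathbb E\Big(\frac Y{\xi_\tau}-1\Big)_+^p=\int_1^\infty p(u-1)^{p-1}g_\tau(u)\,du\to I_p<\infty,
$$

again by (8) and dominated convergence. ∎

**Proof of Theorem 1.** We have $k\to\infty$ and $k/n=a_{\tau_n}\to0$. We treat the two parts of the ratio (6) in turn.

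*The numerator.* By Lemma 1, $(n/k)\,\mathbb EX_{n,1}^p\to I_p$ for $1\le p<1/\gamma$. Therefore

$$
\operatorname{Var}(\sqrt k\,S_n)=\frac nk\,\mathbb EX_{n,1}^2-\frac kn\Big(\frac nk\,\mathbb EX_{n,1}\Big)^2\to I_2
$$

and, for any fixed $p\in(2,1/\gamma)$,

$$
nk^{-p/2}\,\mathbb E|X_{n,1}-\mathbb EX_{n,1}|^p\le2^p\,k^{1-p/2}\,\frac nk\,\mathbb EX_{n,1}^p\to0 .
$$

Lyapunov's theorem gives

$$
\sqrt k\,S_n\xrightarrow{d}\mathcal N(0,I_2). \tag{9}
$$

The variance of $Y$ is finite, by Lemma 1 with $p=2$ and the assumption on $Y_-$. So $\mathbb E(kM_n^2)=a_{\tau_n}\operatorname{Var}(Y)/\xi_{\tau_n}^2\to0$, and $\sqrt k\,M_n\to0$ in probability.

*The denominator.* Since $D_n\ge1$, we have $|R_n-1|\le|S_n+M_n|\to0$ in probability. Fix $h\in(0,1)$. As $G_n$ is nonincreasing, on the event $\{|R_n-1|\le h\}$ we have

$$
1+G_n(1+h)\le D_n\le1+G_n(1-h).
$$

For fixed $u>0$, the variable $G_n(u)$ has mean $g_{\tau_n}(u)\to g(u)$ and variance at most $g_{\tau_n}(u)/k\to0$. The two bounds thus converge in probability to $1+g(1+h)$ and $1+g(1-h)$. Since $h$ is arbitrary and $g$ is continuous,

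$$
D_n\xrightarrow{\mathbb P}1+g(1)=1/\gamma. \tag{10}
$$

By (6) and Slutsky's lemma, $\sqrt k\,(R_n-1)=\gamma\sqrt k\,S_n+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N(0,\gamma^2I_2)$. The theorem follows because $k\sim n(1-\tau_n)$ and $\gamma^2I_2=2\gamma^3/(1-2\gamma)$. ∎

### A.2 Necessity of the second moment

**Proof of Proposition 1.** We first recall the classical argument showing that $W_n=\sqrt n\,(\overline Y_n-\mu)$ is not tight. If it were, there would be $\theta>0$ with $\mathbb E\cos(\theta W_n)\ge1/2$ for all $n$. The characteristic function $\varphi$ of $Y$ would then satisfy $|\varphi(\theta/\sqrt n)|^{2n}\ge1/4$. Since $1-x\le-\log x$, this gives

$$
n\,\mathbb E\left[1-\cos\frac{\theta(Y_1-Y_2)}{\sqrt n}\right]=n\left\{1-|\varphi(\theta/\sqrt n)|^2\right\}\le\log4 .
$$

Fatou's lemma would yield $\mathbb E(Y_1-Y_2)^2<\infty$, and hence $\mathbb EY^2<\infty$ by independence, contrary to assumption. So there is $\varepsilon>0$ such that $\limsup_n\mathbb P(|W_n|>K)>\varepsilon$ for every $K$.

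For large $j$, put $t_j=1-1/j$ and $w_j=\sqrt{a_{t_j}}/\xi_{t_j}>0$. Choose strictly increasing integers $n_j\ge j^2$ with $\mathbb P(w_j|W_{n_j}|>j)>\varepsilon$, and set $\tau_n=t_j$ for $n_j\le n<n_{j+1}$. This sequence is nondecreasing. It is intermediate because $n(1-\tau_n)\ge j$ on the $j$th block. On that block $\sqrt k\,M_n=w_jW_n$, so $\sqrt k\,M_n$ is not tight.

Suppose now that $\sqrt k\,(R_n-1)$ is tight. Then $R_n\to1$ in probability, and (10) follows as before. The proof of (9) did not use the second moment of $Y_-$. By (6), the sequence

$$
\sqrt k\,M_n=D_n\sqrt k\,(R_n-1)-\sqrt k\,S_n
$$

is therefore tight, a contradiction. ∎

### A.3 Quantile-based and extrapolated estimators

We use two standard consequences of $\mathcal C_2(\gamma,\rho,A)$ (de Haan and Ferreira, 2006, Theorems 2.3.3 and 2.3.9). First, $|A|$ is regularly varying with index $\rho$. Second, there is a function $A_0\sim A$ such that, for every $\varepsilon>0$, there is $t_0$ with

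$$
\left|\frac{U(tv)/U(t)-v^\gamma}{A_0(t)}-v^\gamma\frac{v^\rho-1}\rho\right|\le\varepsilon\,v^{\gamma+\rho}\max(v^\varepsilon,v^{-\varepsilon})\quad\text{whenever }t,\,tv\ge t_0. \tag{11}
$$

**Proof of Proposition 2.** For any $x>0$, equation (2) gives the population analogue of (5),

$$
\int_x^{\xi_\tau}\Big\{1+\frac{\overline F(y)}{a_\tau}\Big\}dy=\frac{\mathbb E(Y-x)_+}{a_\tau}-x+\mu. \tag{12}
$$

Take $x=U(s)$ with $s=1/(\kappa a_\tau)$. The variable $Y$ has the distribution of $U(Z)$, where $Z$ has density $z^{-2}$ on $(1,\infty)$. Hence

$$
\frac{\mathbb E(Y-x)_+}{a_\tau x}=\kappa\int_1^\infty\Big\{\frac{U(sv)}{U(s)}-1\Big\}\frac{dv}{v^2}=1+\frac{1+o(1)}{\gamma(1-\gamma-\rho)}\,A(s).
$$

The last step uses (11) with arbitrarily small $\varepsilon<1-\gamma$, together with

$$
\int_1^\infty\frac{v^\gamma-1}{v^2}\,dv=\frac1\kappa,\qquad\int_1^\infty v^{\gamma-2}\,\frac{v^\rho-1}\rho\,dv=\frac1{(1-\gamma)(1-\gamma-\rho)} .
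$$

Let $D\ge1$ be the average of $1+\overline F/a_\tau$ between $x$ and $\xi_\tau$, defined as for $D_n$. Dividing (12) by $x$ gives

$$
\Big(\frac{\xi_\tau}x-1\Big)D=\frac{1+o(1)}{\gamma(1-\gamma-\rho)}\,A(s)+\frac\mu x .
$$

The right-hand side tends to 0, so $\xi_\tau/x\to1$. For each $h\in(0,1)$, it follows that $D$ eventually lies between $1+g_\tau(1+h)$ and $1+g_\tau(1-h)$. By Lemma 1, $D\to1/\gamma$. Thus

$$
\frac{\xi_\tau}x=1+\frac{1+o(1)}{1-\gamma-\rho}\,A(s)+\frac{\gamma\mu+o(1)}x. \tag{13}
$$

Put $t=1/(1-\tau)$, so that $q_\tau=U(t)$ and $s/t=(2\tau-1)/\kappa$. Regular variation gives $A(s)\sim\kappa^{-\rho}A(t)$, and (11) with $v=s/t$ gives

$$
\frac x{q_\tau}=\kappa^{-\gamma}\left[1+\Big\{\frac{\kappa^{-\rho}-1}\rho+o(1)\Big\}A(t)+O(1-\tau)\right]. \tag{14}
$$

Since $U$ is regularly varying with index $\gamma<1$, we have $1-\tau=o(1/q_\tau)$. Multiplying (13) by (14) completes the proof. ∎

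The two corollaries follow by the customary logarithmic decompositions, which we include for completeness. All logarithms below are defined with probability tending to 1.

**Proof of Corollary 1.** Let $\ell(z)=-z\log(z^{-1}-1)$, so that $\ell'(\gamma)=(1-\gamma)^{-1}-\log\kappa$. By Proposition 2,

$$
\log\frac{\widehat\xi_{\tau_n}}{\xi_{\tau_n}}=\ell(\widehat\gamma)-\ell(\gamma)+\log\frac{\widehat q_{\tau_n}}{q_{\tau_n}}-\log\{1+r(\tau_n)\},
$$

and (7) gives $\sqrt{n(1-\tau_n)}\,r(\tau_n)\to b_1\lambda_1+b_2\lambda_2$. The delta method yields the result. ∎

**Proof of Corollary 2.** Put $t=1/(1-\tau_n)$ and note that $d_n\to\infty$. By Proposition 2,

$$
\log\frac{\overline\xi^{\,\star}_{\tau_n'}}{\xi_{\tau_n'}}=(\widehat\gamma-\gamma)\log d_n+\log\frac{\overline\xi_{\tau_n}}{\xi_{\tau_n}}-\log\frac{U(td_n)}{d_n^\gamma\,U(t)}+\log\frac{1+r(\tau_n)}{1+r(\tau_n')} .
$$

The third term is $O(|A(t)|)$, by (11) with $\varepsilon<-\rho$. For the fourth term, we have $q_{\tau_n'}\ge q_{\tau_n}$ eventually. Also $|A(td_n)|=O(|A(t)|)$ by Potter's bounds, since $|A|$ is regularly varying with negative index. That term is therefore $O(1/q_{\tau_n}+|A(t)|)$.

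By (7) and the assumption on $\overline\xi_{\tau_n}$, the last three terms are all $O_{\mathbb P}(1/\sqrt{n(1-\tau_n)})$. Consequently,

$$
\frac{\sqrt{n(1-\tau_n)}}{\log d_n}\,\log\frac{\overline\xi^{\,\star}_{\tau_n'}}{\xi_{\tau_n'}}\xrightarrow{d}\Gamma .
$$

The normalizing factor tends to infinity, so the delta method applied to the exponential function completes the proof. ∎
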